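\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf\Large A term-by-term proof of the exact bounds of the M\"obius
inverse of normalized capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Grabisch and Miranda on
the largest and smallest values of the M\"obius inverse of a normalized capacity
on a finite set. In the alternating sum defining the inverse, each subtracted
value is replaced by the mean of the values just below it, and the signs of the
resulting coefficients show which capacity is optimal. The argument treats both
bounds at once, and needs no symmetrization, extreme points or comparison of
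binomial coefficients. For sets of at least two elements, it also yields all
cases of equality and the known bounds of the interaction transforms.
\end{abstract}

\noindent {\bf Keywords:} M\"obius inverse, capacity, double counting,
interaction

\noindent AMS Classification: 05, 06, 91

\section{Introduction}
The M\"obius inverse of a set function lists the coefficients of its multilinear
polynomial. In decision theory it is a standard way of describing a capacity,
and in reliability theory it gives the coefficients of the structure function of
a system. For a normalized capacity, its value at a set $A$ is an alternating
sum of $2^{|A|}$ numbers in $[0,1]$, and the question is how much cancellation
monotonicity forces.

Grabisch and Miranda \cite{grmi15} found the exact answer. They average over the
permutation group to reduce to symmetric capacities, determine the extreme
points of the polytope of these capacities, and evaluate the M\"obius inverse at
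each of them. They then compare the resulting signed binomial coefficients, by
cases and separately for the two bounds, and pass from the ground set to its
subsets by a monotonic cover. For $\{0,1\}$-valued capacities, the same
coefficients appear in the formula expressing the M\"obius inverse of the ground
set through the signature of the system (Marichal \cite[Eq.~(19)]{mar13}), and
the same comparison then remains to be made. Closely related bounds are older.
For truncated sums of the arithmetic M\"obius function, Letendre \cite{let19}
records two-sided bounds of this form and traces the argument to Erd\H{o}s
\cite{erd49}, whose result was generalized by means of symmetric chains in
\cite{btk51}. Bounds in absolute value for the reduced Euler characteristic of a
simplicial complex can be found in \cite{bjka88,syz94}.

The purpose of this note is to prove the full theorem of \cite{grmi15} without
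reducing to a list of candidates and searching through it. A single substitution
bounds the alternating sum by a linear form, and one capacity maximizes all the
terms of this form simultaneously while making the substitution exact. Of the
steps listed above, only the evaluation at that capacity remains.

The tools are classical. The substitution is a weighted form of the double
counting between consecutive levels due to Sperner \cite{spe28} (the local LYM
inequality), and the evaluation is the usual pairing of $C$ with
$C\setminus\{i\}$. Both are carried out below, so that none of the cited results
is used in the proof.

\section{Preliminaries}
Throughout, $N$ is a set of $n\geqslant 1$ elements, and $a,b,c,k$ stand for the
cardinalities of subsets $A,B,C,K$. A set function $\mu$ is \textit{monotone} if
$\mu(B)\leqslant\mu(C)$ whenever $B\subseteq C$. A \textit{normalized capacity}
is a monotone function $\mu:2^N\rightarrow[0,1]$ with $\mu(\varnothing)=0$ and
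$\mu(N)=1$. Its \textit{M\"obius inverse} is
\[
m^\mu(A)=\sum_{B\subseteq A}(-1)^{a-b}\mu(B)\qquad(A\subseteq N).
\]
The bounds involve an even and an odd integer,
\[
l_a=2\left\lfloor\frac a4\right\rfloor,\qquad
l'_a=2\left\lfloor\frac{a-1}4\right\rfloor+1.
\]
Since $x-3\leqslant 4\lfloor x/4\rfloor\leqslant x$ for every integer $x$, both
$l=l_a$ and $l=l'_a$ satisfy
\begin{equation}\label{eq:l}
l\leqslant\frac{a+1}{2}\leqslant l+2.
\end{equation}

\section{Exact bounds of the M\"obius inverse}
The following is Theorem~1 of \cite{grmi15}.

\begin{theorem}\label{th:main}
Let $\mu$ be a normalized capacity on $N$ and let $A\subseteq N$. If
$a\geqslant 2$, then
\[
-\binom{a-1}{l'_a}\leqslant m^\mu(A)\leqslant\binom{a-1}{l_a}.
\]
Equality holds on the right for $\mu^*_A$ and on the left for $\mu_{A*}$, the
normalized capacities given for $B\subseteq N$ by
\[
\mu^*_A(B)=\begin{cases}1,&\text{if }|A\setminus B|\leqslant l_a\\
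0,&\text{otherwise,}\end{cases}\qquad
\mu_{A*}(B)=\begin{cases}1,&\text{if }|A\setminus B|\leqslant l'_a\\
0,&\text{otherwise.}\end{cases}
\]
If $a=1<n$, the exact bounds are $0\leqslant m^\mu(A)\leqslant 1$. If $a=n=1$,
then $m^\mu(A)=1$.
\end{theorem}

The case $a=5$ shows the whole argument. Let $S_j$ be the sum of $\mu$ over the
$j$-element subsets of $A$. Replacing each subtracted value by the mean of the
values just below it gives
\begin{align*}
m^\mu(A)&=S_5-S_4+S_3-S_2+S_1\leqslant S_5+\tfrac12S_3-S_1\leqslant 6,\\
-m^\mu(A)&=-S_5+S_4-S_3+S_2-S_1\leqslant\tfrac45S_4\leqslant 4.
\end{align*}

\begin{proof}
Let $a\geqslant2$, and let $(l,\nu)$ be either $(l_a,\mu^*_A)$ or
$(l'_a,\mu_{A*})$. By (\ref{eq:l}) we have $0\leqslant l<a$, so $\nu$ is a
normalized capacity. Call $B\subseteq A$ \textit{positive} if $a-b$ has the
parity of $l$, and \textit{negative} otherwise. Then
\[
(-1)^lm^\mu(A)=\sum_{B\text{ positive}}\mu(B)-\sum_{C\text{ negative}}\mu(C).
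\]
To each negative set $C$ apply the inequality
\begin{equation}\label{eq:mean}
\mu(C)\geqslant\frac1c\sum_{i\in C}\mu(C\setminus\{i\}),
\end{equation}
which holds by monotonicity (the right side is read as $0$ if $C=\varnothing$).
The sets $C\setminus\{i\}$ are positive, and each positive $B$ arises in this way
from $a-b$ sets $C$, all of size $b+1$. Hence
\begin{equation}\label{eq:key}
(-1)^lm^\mu(A)\leqslant
\sum_{B\text{ positive}}\Big(1-\frac{a-b}{b+1}\Big)\mu(B).
\end{equation}
The coefficient of $\mu(B)$ has the sign of $\frac{a+1}{2}-(a-b)$. By
(\ref{eq:l}), it is nonnegative if $a-b\leqslant l$, where $\nu(B)=1$, and
nonpositive if $a-b\geqslant l+2$, where $\nu(B)=0$. As
$0\leqslant\mu\leqslant1$, every term on the right of (\ref{eq:key}) is
therefore largest for $\mu=\nu$.

For $i\in C\subseteq A$, the difference $\nu(C)-\nu(C\setminus\{i\})$ is $1$ if
$a-c=l$, and $0$ otherwise. In particular it vanishes for negative $C$, so
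(\ref{eq:key}) is an equality for $\nu$. Fixing $i\in A$ and pairing each
$C\ni i$ with $C\setminus\{i\}$, we conclude that
\[
(-1)^lm^\mu(A)\leqslant(-1)^lm^\nu(A)
=\sum_{C:\,i\in C\subseteq A}(-1)^{l+a-c}\big(\nu(C)-\nu(C\setminus\{i\})\big)
=\binom{a-1}{l}.
\]
Since $l_a$ is even and $l'_a$ is odd, this gives both bounds and shows that
they are attained.

If $a=1$, then $m^\mu(A)=\mu(A)\in[0,1]$, and $\mu(A)=1$ when $A=N$. For $n>1$,
the values $1$ and $0$ are given by a unit point mass inside and outside $A$,
respectively.
\end{proof}

\begin{remark}\label{rem:gen}
For $a\geqslant2$, the proof of the two inequalities uses only that $\mu$ is a
monotone function from $2^A$ to $[0,1]$. It does not need $\mu(\varnothing)=0$.
\end{remark}

Because the argument works term by term, it also identifies every optimal
capacity.

\begin{corollary}\label{cor:eq}
Let $a\geqslant2$. A normalized capacity $\mu$ attains the upper (resp.\ lower)
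bound of Theorem~\ref{th:main} if and only if it agrees with $\mu^*_A$ (resp.\
$\mu_{A*}$) on the subsets of $A$, with one exception. If $a\equiv3\pmod 4$
(resp.\ $a\equiv1\pmod4$), the requirement on the subsets of $A$ of sizes
$(a-1)/2$ and $(a+1)/2$ is only that $\mu$ take one common value on all of them.
\end{corollary}
\begin{proof}
In the notation of the previous proof, the bound is attained exactly when
\begin{itemize}
\item[(i)] $\mu(C)=\mu(C\setminus\{i\})$ for all negative $C$ and all $i\in C$;
\item[(ii)] $\mu(B)=\nu(B)$ for all positive $B$ whose coefficient in
(\ref{eq:key}) is nonzero, that is, with $b\neq(a-1)/2$.
\end{itemize}
Positive sets of size $(a-1)/2$ exist precisely in the exceptional case. Outside
this case, since $\nu$ satisfies (i) and $\mu(\varnothing)=\nu(\varnothing)$,
the two conditions say that $\mu=\nu$ on $2^A$. In the exceptional case they say
that $\mu=\nu$ off the two middle levels, and that $\mu(B)=\mu(C)$ whenever
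$B\subset C$ lie in these levels. The latter means that $\mu$ is constant on
their union, because the inclusion graph of two consecutive levels is connected.
\end{proof}

\section{Exact bounds of the interaction transforms}
We end by recovering the bounds of \cite[Section~4]{grmi15} for $a\geqslant2$.
For $K\subseteq N\setminus A$, put
$\Delta_A\mu(K)=\sum_{B\subseteq A}(-1)^{a-b}\mu(K\cup B)$. The
\textit{interaction transform} and the \textit{Banzhaf interaction transform} of
$\mu$ are
\[
I^\mu(A)=\sum_{K\subseteq N\setminus A}\frac{(n-a-k)!\,k!}{(n-a+1)!}\,
\Delta_A\mu(K),\qquad
I^\mu_{\mathrm B}(A)=\frac1{2^{n-a}}\sum_{K\subseteq N\setminus A}\Delta_A\mu(K).
\]

\begin{corollary}
Let $\mu$ be a normalized capacity and let $a\geqslant2$. Then $I^\mu(A)$ and
$I^\mu_{\mathrm B}(A)$ satisfy the bounds of Theorem~\ref{th:main}, and attain
them at $\mu^*_A$ and $\mu_{A*}$.
\end{corollary}
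\begin{proof}
By Remark~\ref{rem:gen} applied to $B\mapsto\mu(K\cup B)$, each $\Delta_A\mu(K)$
lies between the two bounds. If $\nu$ is $\mu^*_A$ or $\mu_{A*}$, then
$\nu(K\cup B)=\nu(B)$, so $\Delta_A\nu(K)=m^\nu(A)$ for every $K$. It remains to
note that both transforms have nonnegative weights with sum $1$; for $I^\mu(A)$,
each of the $n-a+1$ possible sizes of $K$ has total weight $1/(n-a+1)$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{bjka88}
A.~Bj\"orner and G.~Kalai.
An extended Euler--Poincar\'e theorem.
\textit{Acta Mathematica}, 161:279--303, 1988.

\bibitem{btk51}
N.~G. de Bruijn, C.~van Ebbenhorst Tengbergen, and D.~Kruyswijk.
On the set of divisors of a number.
\textit{Nieuw Archief voor Wiskunde}, 23:191--193, 1951.

\bibitem{erd49}
P.~Erd\H{o}s.
On a problem in elementary number theory.
\textit{Mathematics Student}, 17:32--33, 1949.
Cited here after \cite{let19}.

\bibitem{grmi15}
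M.~Grabisch and P.~Miranda.
Exact bounds of the M\"obius inverse of monotone set functions.
arXiv:1503.08550, 2015.

\bibitem{let19}
P.~Letendre.
Truncated convolution of M\"obius function and multiplicative energy of an
integer $n$.
arXiv:1903.05629, 2019.

\bibitem{mar13}
J.-L. Marichal.
Algorithms and formulas for conversion between system signatures and reliability
functions.
arXiv:1312.7456, 2013.

\bibitem{syz94}
B.~E. Sagan, Y.-N. Yeh, and G.~M. Ziegler.
Maximizing M\"obius functions on subsets of Boolean algebras.
\textit{Discrete Mathematics}, 126:293--311, 1994.

\bibitem{spe28}
E.~Sperner.
Ein Satz \"uber Untermengen einer endlichen Menge.
\textit{Mathematische Zeitschrift}, 27:544--548, 1928.

\end{thebibliography}

\end{document}
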